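# Convergence of Monte Carlo fictitious play to optimal equilibria through small penalized auxiliary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Monte Carlo fictitious play (MCFP), each player best replies to one profile sampled from past play. Kiatsupaibul et al. (2024) run MCFP on an auxiliary tree game with exponentially many players, so that it eventually visits an optimal pure Nash equilibrium (NE) of a given identical interest game. We show that polynomially many players suffice to make it converge to one.

Suppose that utilities lie in $[0,1]$ and that the best utility value exceeds the next best by at least $2^{-B}$. We construct a single auxiliary game for all such utilities. Its payoff is one utility value minus a utility-independent penalty. Its size is polynomial in the numbers of players and actions, in $B$, and in an accuracy parameter $1/\varepsilon$. On this game, MCFP converges to an optimal pure NE with probability one from every history. From the empty history it settles, up to error $\varepsilon$, within $M$ times a polynomial number of iterations, where $M$ is the number of action profiles. In the worst case, no auxiliary game of polynomial size improves this by more than a polynomial factor, even for finding an arbitrary pure NE.

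Both sampling and penalties matter. Classical fictitious play needs exponential size for the same convergence guarantee, and the tree has exactly the least size that works for all utilities and all full-support histories. Without penalties, MCFP fails to converge for some utility whenever all auxiliary players have fewer than $M^{1/3}$ actions.

*Key words:* fictitious play, identical interest games, optimal equilibria, auxiliary games, iteration complexity

---

## 1. Introduction

A discrete optimization problem becomes an identical interest game when each variable is handed to a player and every player is paid the objective value. Fictitious play (FP), due to Brown (1951), approaches the set of mixed equilibria of such a game (Monderer and Shapley 1996). Lambert et al. (2005) turned FP into an optimization method by replacing its expectations with sample averages. Later variants use one sample per iteration (Dolinskaya et al. 2016, Swenson et al. 2017) or reach a pure equilibrium through inertia (Young 2004).

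A pure NE is only a local optimum. Known ways of selecting a global optimum usually change the learning rule, for example by adding a cooling schedule (Hajek 1988) or experimentation and internal states (Marden et al. 2014).

Kiatsupaibul et al. (2024) instead change the game. They keep the parameter-free rule MCFP and apply it to an auxiliary game with one player at each node of the decision tree. Their guarantee is that an optimal pure NE is visited in finite time with probability one. They ask how long absorption into an equilibrium takes, and on which classes of games MCFP methods perform well. Behind these questions lies a more basic one: how much can a change of game achieve?

We answer this question for auxiliary games whose payoff is one value of the original utility minus a penalty that does not depend on that utility. Let the original game have $n$ players, at most $m$ actions each, $M$ profiles, and utilities in $[0,1]$. The *gap* of a utility is the difference between its two largest distinct values.

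1. **Convergence.** There is an auxiliary game of size polynomial in $n,m,B,1/\varepsilon$ on which MCFP converges to an optimal pure NE with probability one. This holds from every history and for every utility with gap at least $2^{-B}$. The players representing the original variables eventually stop changing their replies (Theorem 4).
2. **Speed.** From the empty history, MCFP settles on that game, up to error $\varepsilon$, within $M$ times a polynomial number of iterations. On every auxiliary game of polynomial size, $M$ divided by a polynomial is needed in the worst case just to visit a pure NE (Theorem 5).
3. **Special classes.** Any deterministic algorithm that makes polynomially many utility comparisons can be reproduced by MCFP, up to error $\varepsilon$, in polynomially many iterations (Theorem 3).
4. **Sampling is necessary.** Classical FP needs size $\Omega(M^{1/3})$ to converge to an optimum with probability one from the empty history, even when the gap is constant. To succeed for all utilities from all full-support histories, it needs size $M-1$, which is exactly the size of the tree (Theorem 2).
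5. **Penalties are necessary.** Without them, MCFP fails to converge for some utility on every auxiliary game whose players have fewer than $M^{1/3}$ actions. This includes the tree for $n\ge4$ players with $m$ actions each (Theorem 1).

Sampling was introduced into FP as a cheap substitute for an expectation. Results 1 and 4 show that it also permits an exponential reduction in the size of the game.

The closest precedent for this separation is in learning theory. Abbe and Sandon (2020) and Abbe et al. (2021) design neural networks on which single-sample gradient descent emulates any efficient learning algorithm, whereas population gradients of limited precision cannot. We follow their plan of fixing the dynamics and designing the model. Our difficulties are different: history is never erased, players are sampled independently, and convergence must hold from every history.

Ye et al. (2022) use a sequential transformation, similar to the tree, to obtain global optimality in cooperative reinforcement learning. Caramanis et al. (2023) give small parametrizations on which gradient methods find near-optimal solutions, assuming that the objective is bilinear in polynomially many features. We assume no structure beyond the gap.

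Our construction establishes what is possible, and its polynomials are too large for direct use. Like the tree method, it requires that the sampled profile be available to all players.

Section 2 gives definitions, and Section 3 proves the two necessity results. Section 4 constructs the new game, which Section 5 analyzes. Section 6 proves the lower bound on iterations.

## 2. Identical interest games and their auxiliary games

Player $i\in\{1,\dots,n\}$ has a finite action set $\mathcal X_i$ with at least two elements. Let $\mathcal X=\prod_i\mathcal X_i$ and $M=|\mathcal X|$. All players share a utility $u:\mathcal X\to[0,1]$. Every maximizer of $u$ is a pure NE, called an *optimal* pure NE. We write $x^*$ for the lexicographically first maximizer.

A constant utility has infinite gap by convention. Utilities whose values are multiples of $2^{-B}$ have gap at least $2^{-B}$. Multiple maximizers are allowed.

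**Definition 1.** An *auxiliary game* consists of a finite product set $\mathcal Y=\prod_j\mathcal Y_j$ with all $|\mathcal Y_j|\ge2$, a *projection* $\pi:\mathcal Y\to\mathcal X$, and a *penalty* $c:\mathcal Y\to\mathbb R$. None of these depends on $u$. Its players share the payoff
$$v_u(y)=u(\pi(y))-c(y).$$
Its *size* is $D=\sum_j(|\mathcal Y_j|-1)$.

**Example 1.** The original game has $\mathcal Y=\mathcal X$, the identity projection, and $c=0$. The tree game has one player for each partial profile $(x_1,\dots,x_{i-1})$, with action set $\mathcal X_i$. Its projection follows the chosen actions from the root to a leaf, and again $c=0$. The tree has $M$ leaves, so its size is $M-1$. ◁

A *history* is a finite list of profiles in $\mathcal Y$, and *time* $k$ is the moment at which it has length $k$. Let $\sigma_j^k$ be the empirical distribution of player $j$'s actions at time $k$, and let $\sigma^k=\bigotimes_j\sigma_j^k$. We take $\sigma^0$ to be uniform. A history has *full support* if every action occurs in it.

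We use the algorithm MCFP-O of Kiatsupaibul et al. (2024), applied to the auxiliary game and run without its stopping test.

> **MCFP on an auxiliary game**
>
> **Step 1** *Draw.* At time $k$, draw $y$ from $\sigma^k$.
>
> **Step 2** *Reply.* Each player $j$ independently chooses a uniformly random maximizer of $v_u(\cdot,y_{-j})$.
>
> **Step 3** *Update.* Append the profile of replies to the history and return to Step 1.

An iteration needs at most $D+1$ values of $u$. We say that MCFP *converges to* $x$ if $\sigma^k(\pi=x)\to1$.

Classical FP differs only in that, at times $k\ge1$, each player maximizes the expected payoff against $\sigma^k_{-j}$.

We use three standard facts about an adapted sequence of trials. Its *count* is the number of successes, and its *compensator* is the sum of the conditional success probabilities.

- **(F1)** Over at most $k$ trials, count and compensator differ by more than $\delta k$ with probability at most $2e^{-\delta^2k/2}$. Hence their difference is $o(k)$ almost surely (Azuma–Hoeffding).
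- **(F2)** Over $t$ trials, the event that all conditional probabilities are at least $p$ and the count is below $pt/2$ has probability at most $e^{-pt/8}$. If all are at most $p$, the count reaches $2pt$ with probability at most $e^{-pt/3}$ (Chernoff).
- **(F3)** Almost surely, the count stays bounded if the compensator does, and otherwise their ratio tends to one (Lévy; see Williams 1991, Section 12.15).

## 3. Two obstacles to convergence

We begin with games that have no penalty. Random tie-breaking lets MCFP explore the tree, but it also prevents MCFP from settling.

**Theorem 1.** *Suppose that $c=0$, that every auxiliary player has at most $q$ actions, and that $M>q^3$. There is a profile $x^*$ for which the indicator utility $u=\mathbf 1_{\{x^*\}}$ has the following property. From every history, almost surely, MCFP converges to $x^*$ only if $\sigma^k(\pi=x^*)=1$ at every time $k\ge1$ of the run. In particular, from a full-support history it converges to $x^*$ with probability zero.*

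*Proof of Theorem 1.* Choose $x^*$ so that $A=\pi^{-1}(x^*)$ has at most $|\mathcal Y|/M$ elements. Call a nonempty product set $Z=\prod_jZ_j\subseteq A$ *closed* if it contains all best replies to its profiles. Equivalently, no profile with exactly one coordinate outside $Z$ belongs to $A$.

Work on the event $\sigma^k(A)\to1$. Choose a limit point of $(\sigma^k)$ whose support $Z$ is maximal under inclusion, and a sequence of times $k_i$ leading to it. Then $Z\subseteq A$. Frequencies fall by at most a factor of two during $[k_i,2k_i]$. By (F1), the support of any limit point of $(\sigma^{2k_i})$ therefore contains $Z$ and all best replies to profiles in $Z$. Maximality shows that $Z$ is closed.

Let $O_k$ count the actions outside $Z$ in the history, summed over players, and put $o_k=O_k/k$. Exactly one player draws outside $Z$ with probability at least $o_k(1-o_k)$. Such a draw is outside $A$, so every limit point of $(o_k)$ is zero or at least one. Zero is a limit point and $o_{k+1}-o_k\to0$. Hence $o_k\to0$.

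Put $\theta_j=|Z_j|/|\mathcal Y_j|\in[1/q,1]$, so that $\prod_j\theta_j\le1/M$. Concavity of the logarithm gives $1-\theta_j\ge(1-1/q)\log_q(1/\theta_j)$. Thus, for every player $l$,
$$\sum_{j\ne l}(1-\theta_j)\ \ge\ \kappa:=(1-1/q)(\log_qM-1)>1 .$$
Suppose that only $l$ draws outside $Z$. For any $j\ne l$, every action in $Z_j$ pays zero. Either all best replies of $j$ lie outside $Z_j$, or all of its actions tie. So $j$ replies outside $Z_j$ with probability at least $1-\theta_j$. The compensator $\Gamma_k$ of $O_k$ consequently satisfies
$$\Gamma_{k+1}-\Gamma_k\ge\kappa(1-o_k)\,O_k/k .$$
If $O_k$ is ever positive, then $\Gamma_k\to\infty$, and (F3) gives $O_k/\Gamma_k\to1$. It follows that $\Gamma_{k+1}\ge(1+\kappa'/k)\Gamma_k$ eventually, for some $\kappa'>1$. This contradicts $\Gamma_k=O(k)$. Therefore $O_k=0$ at all times. ■

The second obstacle concerns exact expectations and applies with any penalty. Its proof counts the linear inequalities that hold FP in place, much as message-space lower bounds count prices (Nisan and Segal 2006).

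**Lemma 1.** *Let $V\subseteq\mathbb R^{\mathcal X}$ be a subspace of codimension at most $(M-1)/3$, and let $\bar x\in\mathcal X$. There are $\varphi\in V$ and $z\ne\bar x$ such that $\|\varphi\|_\infty\le1$ and $\varphi(z)\ge\varphi(x)+1/6$ for all $x\ne z$.*

*Proof of Lemma 1.* Let $P$ be the orthogonal projection onto $V$. The codimension is $\sum_z(1-P_{zz})$, so some $z\ne\bar x$ has $P_{zz}\ge2/3$. Let $\varphi$ be column $z$ of $P$. Then $\sum_{x\ne z}\varphi(x)^2=P_{zz}(1-P_{zz})\le1/4$, which proves the claim. ■

**Theorem 2.** *Consider classical FP on an auxiliary game of size $D$.*

*(i) If $D<M-1$, there are a utility with a unique maximizer and a full-support history from which all reply profiles project to the same nonoptimal profile. If $D\le(M-1)/3$, the utility can be chosen with gap at least $1/20$.*

*(ii) On the tree game, for every utility and every full-support history, all but finitely many reply profiles project to optimal profiles.*

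*(iii) If $6D^3<M$, there is a utility with gap at least $1/20$ for which, with positive probability from the empty history, all reply profiles project to the same nonoptimal profile.*

*Proof of Theorem 2.* (i) Call two actions of a player equivalent if they give the same $\pi$ and $c$ against every profile of the others. Exchanging equivalent actions affects neither projections nor payoffs, so we identify them.

Choose a rational full-support mixed profile $\tau$ such that $u\mapsto v_u(a,\tau_{-j})-v_u(a',\tau_{-j})$ is a nonzero affine function for every player $j$ and all distinct $a,a'$. A generic $\tau$ has this property.

For $y\in\mathcal Y$, let $\sigma^{y,t}$ be the product distribution with marginals $(1-t)\delta_{y_j}+t\tau_j$. For $a\ne y_j$, the difference
$$v_u(y_j,\sigma^{y,t}_{-j})-v_u(a,\sigma^{y,t}_{-j})\tag{1}$$
is a polynomial in $t$ whose coefficients are affine in $u$. Setting $t=1$ shows that some coefficient is not identically zero. Let $\psi_{y,j,a}$ be the lowest such coefficient. Choose $u_0$, with all values within $10^{-3}$ of $1/2$, at which none of these finitely many functions vanishes.

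Some $y$ maximizes the polynomial $v_{u_0}(\sigma^{y,t})$ for all small $t>0$. Replacing $y_j$ by $a$ lowers this polynomial by $1-t$ times (1). Hence $\psi_{y,j,a}(u_0)>0$ for all $j$ and $a\ne y_j$.

Let $u$ be any utility satisfying these at most $D$ strict inequalities. Then $y$ is the unique best reply to $\sigma^{y,t}$ for all small $t>0$. Start FP from a history with these frequencies, for a small rational $t$. Each reply $y$ only decreases $t$, so FP plays $y$ forever.

Let $V$ be the common kernel of the linear parts of the $\psi_{y,j,a}$ for this $y$. It contains the constants and has codimension at most $D$. If $D<M-1$, it contains a nonconstant $\varphi$, which we normalize so that $\varphi(\pi(y))=0$ and $\max\varphi=\|\varphi\|_\infty=1$. The utility $u=u_0+\varphi/3$ satisfies the inequalities and is not maximized at $\pi(y)$. A small perturbation makes its maximizer unique.

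If $D\le(M-1)/3$, take $\varphi$ from Lemma 1 with $\bar x=\pi(y)$. The gap is then at least $1/18-2\cdot10^{-3}>1/20$.

(ii) Every node is always reached with positive probability, so it replies with a child of largest conditional expected utility. Suppose that the conditional expected utility of each child converges to the maximum of $u$ below that child. The node then eventually chooses only children with the largest maximum, and its own conditional expected utility converges to that maximum. Induction from the leaves proves the claim.

(iii) Choose a generic $u_0$ within $10^{-3}$ of $1/2$, so that profiles with equal $v_{u_0}$ have equal $\pi$ and equal $c$. Let $Z=\prod_jZ_j$ be an inclusion-maximal product set of maximizers of $v_{u_0}$. On $Z$, the projection is a constant $\bar x$ and every $v_u$ is constant. Under $u_0$, a deviation from $Z$ to an action $a\notin Z_j$ never gains. By maximality, it loses at some profile of $Z$.

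Let $T$ be a multiple of all the $|Z_j|$. Consider the schedule in which player $j$ uses the actions of $Z_j$ in turn, each for $T/|Z_j|$ consecutive iterations. The action counts divided by $T$ are piecewise affine functions of $t=k/T$. These functions do not depend on $T$, and together they have at most $D+1$ pieces.

For $a\notin Z_j$, let $G_{j,a}(u,t)$ be the loss from deviating to $a$, summed over $Z_{-j}$ with the products of these normalized counts as weights. Then $G_{j,a}(u_0,t)\ge0$ for all $t$, and $G_{j,a}(u_0,1)>0$. On each piece, $G_{j,a}$ is a polynomial in $t$ with at most $D$ coefficients, each affine in $u$. In total there are at most $D^2(D+1)\le(M-1)/3$ coefficients.

Apply Lemma 1 to the common kernel of their linear parts, and put $u=u_0+\varphi/3$. This utility has gap at least $1/20$ and is not maximized at $\bar x$. Moreover, $G_{j,a}(u,\cdot)=G_{j,a}(u_0,\cdot)$.

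With positive probability, the first draw is the first scheduled profile and all ties up to time $T$ are broken according to the schedule. The beliefs at time $T$ are then uniform on $Z$. For beliefs on $Z$ in a fixed neighborhood of uniform, the best replies of player $j$ are exactly $Z_j$. Replies are thus uniform on $Z$ until beliefs leave that neighborhood. By (F1), the probability that they ever leave tends to zero as $T\to\infty$. Taking $T$ large completes the proof. ■

## 4. An auxiliary relay game

We now turn a search procedure into an auxiliary game.

**Definition 2.** Let $W$ be a power of two. A *query of width $W$* is a list of $W$ triples $(z,z',\theta)\in\mathcal X\times\mathcal X\times[-1,1]$. Its answer is *yes* if some triple satisfies $u(z)-u(z')\ge\theta$, and *no* otherwise. A *procedure* asks $Q$ such queries, each determined by the previous answers, and then outputs a profile. It is defined on all answer strings. Its output on the true answers is denoted $\hat x(u)$.

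The idea is as follows. A player called a sensor tests one random triple by choosing between $z$ and $z'$. Successes may be very rare, so a chain of players amplifies them. A second, weaker chain acts as a timer and reports *no* if the first stays silent. A register stores the output. Finally, an alarm chain keeps the search switched on while the register is wrong.

The use of redundant players and repeated amplification follows von Neumann (1956) and Valiant (1984). Enforcing rules by geometrically weighted penalties is standard in local search (Johnson et al. 1988).

### 4.1. Parameters and players

Fix a procedure, an integer $B\ge1$, and $\varepsilon\in(0,1)$. Let $L$ be the least power of two satisfying
$$L\ge\max\{L_0,\ Q,\ \log_2W,\ \log_2M,\ 1/\varepsilon\}.$$
The absolute constant $L_0$ is large enough for all the inequalities between functions of $L$ used below. Note that $n\le L$. Set
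$$\ell=L^2,\quad R=L^{20},\quad h=L^{-15},\quad \rho=L^{-3},\quad\lambda=L^{-5},\quad\eta=2^{-L^4}.$$

The *relay game* has four kinds of players, and at most $L^{24}$ players in total. All except the register players have actions $0$ and $1$.

*Register.* There are four copies of each original player $i$, each with action set $\mathcal X_i$. The actions of the first copies form a profile $r\in\mathcal X$.

*Starters.* There are $L^4$ starters. The *flag* is up if some starter plays $1$.

*Chains.* There is one alarm chain, and each query has a yes-chain and a no-chain. Stage $0$ of a chain is a single player, its *sensor*. Each of the stages $1,\dots,\ell$ has $R$ players.

*Coins.* There are $4L$ groups, each consisting of $L^5$ trios of players. A group produces one bit, the parity of the majority actions of its trios. These bits form a string $\omega$. Disjoint parts of $\omega$ encode the following objects, with the stated probabilities when $\omega$ is uniform:

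- a *scheduled* sensor, with probability $\rho$ for the alarm sensor and for each yes-sensor, and no sensor otherwise;
- a uniform *index* in $\{1,\dots,W\}$;
- a *probe* in $\mathcal X$, with probability at least $2^{-L}$ for each profile;
- an event called a *tick*, with probability $\rho\lambda/(2W)$;
- an event called a *pass*, with probability $\lambda/2$.

When the flag is up, no sensor is scheduled.

The last stages of the chains are read as follows. The *gate* is open if at least $hR$ players in the last alarm stage play $1$. *Reading $j$* is yes if at least $hR$ players in the last stage of yes-chain $j$ play $1$. Failing that, it is no if at least $8hR$ players in the last stage of no-chain $j$ play $1$. Otherwise it is undecided.

Query $j$ is *enabled* if the gate is open and readings $1,\dots,j-1$ are decided. If the gate is open and all $Q$ readings are decided, the procedure's output on these readings is the *candidate*.

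### 4.2. Projection and penalty

If no sensor is scheduled, put $\pi(y)=r$ and $c_0(y)=0$. Otherwise the scheduled sensor receives a triple $(z,z',\theta)$:

- If query $j$ is enabled, yes-sensor $j$ receives the indexed triple of the query that follows readings $1,\dots,j-1$. If not, it receives $(r,r,1)$.
- The alarm sensor receives $(r,r,-1)$ if two copies of some original player disagree. Otherwise it receives $(z,r,\theta)$, where $z$ is the probe. Here $\theta=-2^{-B-1}$ if $z$ strictly precedes $r$ lexicographically, and $\theta=2^{-B-1}$ otherwise.

If the scheduled sensor plays $1$, put $\pi(y)=z$ and $c_0(y)=\theta$. If it plays $0$, put $\pi(y)=z'$ and $c_0(y)=0$.

Every starter and chain player, except the scheduled sensor, has a *prescribed* action. Starters are always prescribed $0$. If the flag is up, the alarm sensor is prescribed $1$ and all other chain players $0$. If the flag is down, the rules are these:

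- Unscheduled alarm and yes-sensors are prescribed $0$.
- No-sensor $j$ is prescribed $1$ exactly when query $j$ is enabled and there is a tick.
- A player in stage $s\ge1$ is prescribed $1$ exactly when some player in stage $s-1$ plays $1$, with two exceptions. Stage $1$ is prescribed $0$ when its sensor is scheduled. Stages $1,\dots,\ell$ of a no-chain are prescribed $0$ when there is no pass.

List the starters first, then the alarm chain, and then the chains of queries $1,\dots,Q$, each chain in order of stages. Let $t_j$ be the number of players after $j$ in this list.

If there is a candidate, let $\Phi(y)$ count the register players who differ from it. Otherwise let $\Phi(y)$ count the pairs of copies of the same original player who disagree. The penalty is
$$c(y)=c_0(y)+4\Phi(y)+28n\sum_j2^{t_j}\,\mathbf 1\{j\text{ has a prescribed action and violates it}\}.\tag{2}$$

**Proposition 1.** *For every utility and every drawn profile, the following hold.*

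*(i) A prescribed action is the unique best reply.*

*(ii) A register player replies with its coordinate of the candidate if there is one. Otherwise it replies with a most frequent action of its three fellow copies.*

*(iii) The scheduled sensor replies $1$ with probability $1$, $1/2$ or $0$ according as $u(z)-u(z')-\theta$ is positive, zero or negative.*

*(iv) A coin player replies uniformly when the other two members of its trio agree.*

*Proof of Proposition 1.* The quantity $u(\pi(y))-c_0(y)$ varies by at most $3$, and $4\Phi$ varies by at most $24n$. A prescription depends only on $\omega$ and on earlier players in the list. The weight of player $j$ in (2) exceeds the total weight of all later players by $28n>24n+3$. This proves (i).

Register players affect no prescription. Since $4>3$, their best replies minimize $\Phi$, which proves (ii). The scheduled sensor affects neither its triple, nor $\Phi$, nor any prescription, which proves (iii). In (iv), the player cannot change $\omega$ and is indifferent. ■

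## 5. Analysis of MCFP on the relay game

**Theorem 3.** *Run MCFP on the relay game of a procedure with $Q$ queries of width $W$.*

*(i) For every utility $u$, from the empty history, with probability at least $1-\varepsilon$,*
$$\sigma^k(\pi=\hat x(u))\ge1-\varepsilon\quad\text{for all }k\ge WL^{28}.$$

*(ii) Suppose that $u$ has gap at least $2^{-B}$ and that $\hat x(u)=x^*$. Then, from every history, almost surely, MCFP converges to $x^*$ and every copy of player $i$ replies $x_i^*$ in all but finitely many iterations.*

We first show that the coins become fair, then that wrong readings are rare, and then that correct readings appear quickly.

### 5.1. Fair coins

Form the product distribution $\bar\sigma^k$ from $\sigma^k$ by making the coin players uniform, making the starters play $0$, and giving every chain player the marginal of the first player in its stage. The *frequency* and *count* of a stage refer to action $1$ of that first player.

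Call time $k$ *regular* if the joint law of $\omega$ and the non-coin actions under $\sigma^k$ is within total variation distance $\eta$ of their law under $\bar\sigma^k$. At a regular time, the reply probabilities of non-coin players can be computed under $\bar\sigma^k$ with error at most $\eta$.

**Lemma 2.** *From every history, almost surely all large times are regular. From the empty history, with probability at least $1-L^{-2}$, the flag is up in the first draw and all times $k\ge\ell$ are regular.*

*Proof of Lemma 2.* Call time $t$ accurate if, for each coin player and action, the number of replies since the start is within $t/2000$ of its compensator. By (F1), almost surely all large times are accurate. From the empty history, all times $t\ge\ell/3$ are accurate except with probability at most $L^{-3}$.

Suppose that $k\ge\ell$ and $t=\lfloor k/2\rfloor$ are accurate, and that the initial history has length at most $t/100$. In every draw, some two members of a trio agree, so the third is indifferent. For one member, the probabilities of indifference up to time $t$ therefore sum to at least $0.33t$. Both of its action counts at time $t$ are at least $t/7$, so both of its frequencies are at least $1/21$ throughout $[t,k]$.

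During that interval each other member is indifferent with probability at least $1/21$. Its two counts at time $k$ are then at least $k/84-k/1000\ge k/100$.

Hence the majority of each trio takes each value with probability at least $10^{-4}$. The trios are independent under $\sigma^k$, so the distance of $\omega$ from uniform is at most
$$4L(1-2\cdot10^{-4})^{L^5}\le\eta/2.$$

Starters always reply $0$, and the members of a stage always reply alike. The remaining differences between $\sigma^k$ and $\bar\sigma^k$ thus come from the initial history. They are $O(1/k)$, and they vanish if that history is empty. Finally, a uniform first draw has the flag up with probability $1-\eta$. ■

### 5.2. Wrong readings

The next lemma compares two counts at all times simultaneously.

**Lemma 3.** *Let $(\xi_k)$ and $(\zeta_k)$ be adapted $\{0,1\}$-valued sequences. Let $\alpha_k$ and $\beta_k$ be the conditional means of $\xi_{k+1}$ and $\zeta_{k+1}$ at time $k$. For $\delta\in(0,1)$, consider the inequalities*
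$$\alpha_k\le\lambda\beta_k+\delta,\tag{3}$$
$$\sum_{t\le k}\xi_t\le\sum_{t\le k}\zeta_t+\delta k/\lambda.\tag{4}$$
*The probability that (3) holds for all $k\ge0$ while (4) fails for some $k$ is at most $2\lambda$. Almost surely, if (3) holds for all large $k$, so does (4), even with a constant added to its left side.*

*Proof of Lemma 3.* The last statement follows from (F1), since $\lambda<1$. For the first, stop both sequences when (3) fails. Using extra randomization, write $\xi_{k+1}=\xi'_{k+1}+\xi''_{k+1}$, where the two parts are $\{0,1\}$-valued with conditional means $\alpha_k'\le\lambda\beta_k$ and $\alpha''_k\le\delta$.

Let $\gamma_k$ be the conditional probability that $\xi'_{k+1}=\zeta_{k+1}=1$. The conditional mean of $\lambda^{\zeta_{k+1}-\xi'_{k+1}}$ is
$$1+(1-\lambda)\big[(\alpha'_k-\gamma_k)/\lambda-(\beta_k-\gamma_k)\big]\le1 .$$
Thus $\lambda^{\sum_{t\le k}(\zeta_t-\xi'_t)}$ is a nonnegative supermartingale starting at one. It reaches $1/\lambda$ with probability at most $\lambda$. Outside that event, the count of $\xi'$ never exceeds that of $\zeta$.

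The sequence $\xi''$ can be coupled below independent Bernoulli variables of mean $\delta$. Their running averages form a reverse martingale, so they ever exceed $\delta/\lambda$ with probability at most $\lambda$. ■

Let $E_j$ be the set of profiles in which reading $j$ is decided and differs from the $j$th answer of the true run of the procedure. Call time $k$ *good* if it is regular and $\sigma^k(E_j)\le2\eta$ for all $j$.

**Lemma 4.** *From every history, almost surely all large times are good. From the empty history, with probability at least $1-5L^{-2}$, the flag is up in the first draw and all times $k\ge\ell$ are good.*

*Proof of Lemma 4.* We use induction on $j$. The *false chain* of query $j$ is the one opposite to its true answer. Let $p_s^-$ be the frequency of its stage $s$, and let $\xi$ record that stage's replies. If the true answer is yes, define $p_s^+$ and $\zeta$ in the same way from the yes-chain. If it is no, set both to zero.

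Put $\delta_s=4L\eta(2R/\lambda)^s$. We prove by induction on $s$ that
$$p_s^-\le p_s^++\delta_s/\lambda.\tag{5}$$
In view of Lemma 3, we verify (3) with $\delta=\delta_s$. Consider a regular time at which the previous induction steps hold.

*Stage $0$.* Some earlier reading is wrong with probability at most $2L\eta$. If the true answer is no, the yes-sensor can reply $1$ only in that case, so $\alpha_k\le2L\eta$.

If the true answer is yes, let $g$ be the probability that query $j$ is enabled. At least one index of the true query gives a successful triple. The readings and the gate are independent of the flag and the coins. Hence
$$\alpha_k\le g\Big(\frac{\rho\lambda}{2W}+\eta\Big),\qquad\beta_k\ge\frac12(g-2L\eta)\Big(\frac\rho W-\eta\Big).$$
These imply $\alpha_k\le\lambda\beta_k+2\eta$.

*Stages $s\ge1$.* Put $f_1(p)=p$, and $f_s(p)=1-(1-p)^R$ for $s\ge2$. These functions are increasing and $R$-Lipschitz. Suppose the preceding stage has frequency $p$. Under $\bar\sigma^k$, stage $s$ of a yes-chain replies $1$ with probability between $f_s(p)/2$ and $f_s(p)$. For a no-chain the probability is $\lambda f_s(p)/2$. For either true answer, (5) at stage $s-1$ gives
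$$\alpha_k\le\lambda\beta_k+R\delta_{s-1}/\lambda+2\eta\le\lambda\beta_k+\delta_s.$$

*The reading.* We have $\delta_\ell/\lambda=2^{-L^4+O(L^2\log L)}\le h/2$. If the true answer is no, the last yes-stage has frequency at most $h/2$. If it is yes, then either the last yes-stage has frequency at least $2h$, or the last no-stage has frequency at most $4h$. In each case (F2) gives $\bar\sigma^k(E_j)\le e^{-hR/6}\le\eta$. Thus $\sigma^k(E_j)\le2\eta$.

Together with Lemma 2 and the last part of Lemma 3, this proves the first statement.

For the empty history, work on the event of Lemma 2. We must also check (3) before time $\ell$. At time $0$ we have $\alpha_0\le\eta$, because the flag is up with probability $1-\eta$. After the first iteration, the alarm sensor is the only chain player with a positive count. Positive counts advance by at most one stage per iteration. At times $1\le k\le\ell$ the gate is therefore closed and all query chains have zero counts, so $\alpha_k=0$.

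Lemma 3 is applied $Q(\ell+1)$ times. The total failure probability is at most $L^{-2}+2\lambda Q(\ell+1)\le5L^{-2}$. ■

### 5.3. Progress

Let $e_k$ be the largest, over register players, of the total frequency of actions that differ from $\hat x(u)$. By Proposition 1, a register player replies wrongly only if there is a wrong candidate or at least two of its fellow copies are wrong. So the probability of a wrong reply at time $k$ is at most
$$3e_k^2+\sigma^k(\text{there is a candidate other than }\hat x(u)).\tag{6}$$
At a good time, the second term is at most $2L\eta$.

Put $K_0=WL^{24}$. The next proof shows that all $Q$ queries are answered while the history merely doubles in length.

**Lemma 5.** *Let $K\ge K_0$ be a multiple of $L^4$. Condition on a history of length $K$ in which alarm stage $1$ has frequency at least $2^{-2L}$. The probability that all times $k\ge K$ are good, and yet $e_k>L^{-3}$ for some $k\ge L^4K$, is at most $L^{-2}$.*

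*Proof of Lemma 5.* Work on the event that all times from $K$ on are good. Split $[K,2K]$ into $L^4$ equal intervals. The *level* of a stage is its count divided by $K$. Levels never decrease, and until time $2K$ a frequency is at least half the corresponding level.

We apply (F2) at most once per interval, always with $pt\ge L$. All these applications succeed except with probability at most $L^4e^{-L/8}$.

*Amplification.* Suppose a stage $s$ with $1\le s<\ell$ begins an interval at level $a\ge2^{-2L}$. Its count is a positive integer, so $aK\ge1$. Since $1-(1-p)^R\ge\frac12\min\{1,Rp\}$, the next stage replies $1$ with probability at least
$$\frac\lambda4\min\{1,Ra/2\}-\eta\ \ge\ \frac\lambda8\min\{1,Ra/2\}.$$
Multiplied by the interval length, this is at least $2K\min\{L^{-10},La\}\ge L$. The next stage therefore reaches level $\min\{L^{-10},La\}$.

Consequently, $\ell-1$ intervals after stage $1$ of a chain has level $2^{-2L}$, its last stage has level at least $L^{-10}$. That stage keeps frequency at least $L^{-14}\ge16h$ until time $L^4K$. In each draw during this period, at least $8hR$ of its players play $1$, except with probability at most $2\eta$. Applied to the alarm chain, this opens the gate.

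*Queries.* Suppose that, from some interval on, the gate is open and readings $1,\dots,j-1$ are correct with probability at least $1/2$. Consider the chain of query $j$ that matches its true answer. Its sensor replies $1$ with probability at least $L^{-9}/W$, and so reaches level $L^{-13}/(2W)$ in one interval.

In the following interval, its stage $1$ replies $1$ with probability at least $L^{-19}/W$. It reaches level $L^{-23}/(2W)\ge2^{-2L}$. Both uses of (F2) have $pt\ge L$, because $K\ge WL^{24}$.

After amplification, reading $j$ is undecided with probability at most $2\eta$. Since times are good, it is wrong with probability at most $2\eta$.

All this uses at most $(Q+1)(\ell+1)\le L^4$ intervals. Hence, throughout $[2K,L^4K]$, a draw has the candidate $\hat x(u)$ with probability at least $1-6L\eta$.

*The register.* Count wrong replies from time $K$ on. By (F1), except with probability at most $L^{-3}$, every register player's count is within $k/L^4$ of its compensator for all $k\ge K$. Let $k\ge L^4K$, and suppose that $e_t\le L^{-3}$ for $L^4K\le t<k$. Bounding the first $2K$ entries trivially and using (6) after time $L^4K$, we obtain
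$$e_k\le2K/k+6L\eta+3L^{-6}+L^{-4}\le L^{-3}.$$
Induction on $k$ completes the proof. ■

### 5.4. Convergence and absorption

*Proof of Theorem 3.* (i) Work on the event of Lemma 4. The alarm sensor replies $1$ in the first iteration. At each time $\ell\le k<K_0$, alarm stage $1$ therefore replies $1$ with probability at least $(1-\rho)/k-\eta\ge1/(2k)$. The probability that it never does so is at most $(\ell/K_0)^{1/2}\le L^{-2}$.

Otherwise its frequency at time $K_0$ is at least $1/K_0\ge2^{-2L}$, and Lemma 5 applies. Thus, with probability at least $1-7L^{-2}\ge1-\varepsilon$, all times $k\ge WL^{28}$ are regular and have $e_k\le L^{-3}$. The projection equals $r$ unless a sensor is scheduled. At these times,
$$\sigma^k(\pi\ne\hat x(u))\le(Q+1)\rho+\eta+nL^{-3}\le\varepsilon.$$

(ii) The gap assumption gives the alarm sensor two properties when the flag is down.

- If all register players agree with $x^*$, it replies $0$. Indeed, earlier profiles lose at least $2^{-B}$, and the other profiles gain nothing.
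- If some register player differs from $x^*$, it replies $1$ whenever it is scheduled with probe $x^*$. Indeed, either two copies disagree, or $r$ is a later maximizer, or $u(x^*)-u(r)\ge2^{-B}$.

*The error becomes small.* Let $F_T$ be the event that all times after $T$ are good and $e_k>1/8$ infinitely often. On this event, take a large $k$ with $e_k>1/8$. Then $e_t\ge1/32$ throughout $[k,4k]$, so the alarm sensor replies $1$ there with probability at least $2^{-L}L^{-4}$.

Apply (F1) to the sensor on $[k,2k]$ and then to stage $1$ on $[2k,3k]$. Almost surely, for all large such $k$, stage $1$ has frequency at least $2^{-2L}$ throughout $[3k,4k]$.

The hypothesis of Lemma 5 therefore holds for infinitely many $K$, almost surely on $F_T$. At each such $K>T$, the conditional probability of $F_T$ is at most $L^{-2}$. By Lévy's zero–one law, these conditional probabilities tend to one almost surely on $F_T$. So $F_T$ is null for every $T$. With Lemma 4, this gives $\bar e:=\limsup e_k\le1/8$ almost surely.

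*The error vanishes.* The flag is up with probability $O(1/k)$, so the alarm sensor replies $1$ with probability at most $4ne_k+O(1/k)$. Each later alarm stage replies $1$ only if some player in the preceding stage draws $1$. Let $g_k$ be the largest frequency of action $1$ in the last alarm stage. Repeated use of (F1) gives
$$\limsup g_k\le4nR^\ell\,\bar e.\tag{7}$$

A wrong candidate requires both an open gate and a wrong reading. These events depend on disjoint sets of players and are independent under $\sigma^k$. At good times their joint probability is at most $Rg_k\cdot2L\eta$. By (6), (7) and (F1),
$$\bar e\le3\bar e^2+8nLR^{\ell+1}\eta\,\bar e\le\bar e/2.$$
Hence $\bar e=0$, and all frequencies in the alarm chain tend to zero. The projection is $x^*$ whenever the register is correct, the gate is closed, and the alarm sensor plays $0$. This proves convergence.

*The replies are absorbed.* An open gate requires at least two ones. By (6), a wrong register reply has probability at most $3e_k^2+R^2g_k^2$. We show that these probabilities are summable.

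Let $H_k=\max\{1,\max_{t\le k}t^{3/4}e_t\}$. By (F3), each count is at most twice its compensator plus an almost surely finite constant. The alarm sensor's count is therefore $O(H_kk^{1/4})$. Since $H_k$ is nondecreasing, the same bound passes from stage to stage. Thus $g_k=O(H_kk^{-3/4})$.

Using $e_k\to0$ and $g_k\to0$, we get
$$ke_k\le O(1)+2\sum_{t<k}\big(3e_t^2+R^2g_t^2\big)=o(H_kk^{1/4}).$$
So $k^{3/4}e_k=o(H_k)$, which forces $H_k$ to be bounded. Wrong replies thus have conditional probability $O(k^{-3/2})$. By (F3), only finitely many occur. ■

Our main result follows by choosing the procedure to be binary search.

**Theorem 4.** *Fix $\mathcal X$, an integer $B\ge1$, and $\varepsilon\in(0,1)$. There are a number $\Lambda$, polynomial in $\log M$, $B$ and $1/\varepsilon$, and an auxiliary game with at most $\Lambda$ players. Four players are copies of each original player, the others have two actions, and $\pi$ and $c$ are computable in polynomial time. For every $u:\mathcal X\to[0,1]$ with gap at least $2^{-B}$, the following hold.*

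*(i) From every history, almost surely, MCFP converges to the optimal pure NE $x^*$, and the copies of each player $i$ reply $x_i^*$ in all but finitely many iterations.*

*(ii) From the empty history, with probability at least $1-\varepsilon$, we have $\sigma^k(\pi=x^*)\ge1-\varepsilon$ for all $k\ge\Lambda M$.*

*Without the gap assumption, (ii) holds with $x^*$ replaced by a profile whose utility is within $2^{-B}$ of the maximum.*

*Proof of Theorem 4.* Take $W=2^{\lceil\log_2M\rceil}<2M$ and fix $z_0\in\mathcal X$. One query can ask whether a given nonempty subset of $\mathcal X$ contains a profile $z$ with $u(z)-u(z_0)\ge\theta$.

Binary search with $B+1$ queries finds the largest multiple $\theta^*$ of $2^{-B}$ that is at most $\max u-u(z_0)$. The set
$$S=\{z:u(z)-u(z_0)\ge\theta^*\}$$
contains all maximizers, and its members have utility greater than $\max u-2^{-B}$. A further $\lceil\log_2M\rceil$ queries, on initial segments of the lexicographic order, find the first member of $S$. Under the gap assumption this is $x^*$.

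Apply Theorem 3 with $\Lambda=2L^{28}$. Each indexed triple is computable in polynomial time, and the weights in (2) have polynomially many bits. ■

Queries of width one give polynomial iteration bounds. Here is one such class.

**Corollary 1.** *Let $\mathcal X=\{0,1\}^n$, and consider supermodular utilities whose values are multiples of $2^{-B}$. There is an auxiliary game of size polynomial in $n,B,1/\varepsilon$ on which both conclusions of Theorem 4 hold for these utilities, with $\Lambda M$ replaced by a polynomial in $n,B,1/\varepsilon$.*

*Proof of Corollary 1.* An integer-valued submodular function with a known bound and a value oracle can be minimized in deterministic polynomial time (Grötschel et al. 1981). Apply this to $2^B(u(z_0)-u)$ and its restrictions, fixing one coordinate at a time, to find $x^*$. Each oracle value takes $B+2$ queries of width one. Truncate or pad the computation to a fixed polynomial number of queries on all answer strings, and apply Theorem 3. ■

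## 6. A lower bound on the number of iterations

A pure NE can be found with $O(\sqrt{nmM})$ expected utility calls, by improving the best of many random profiles (Aldous 1983; see Aaronson 2006). One might hope to match this with a small auxiliary game. We show that this is impossible, because uniform sampling from history creates only short chains of dependence between iterations.

The proof combines the logarithmic depth of random circuits (Arya et al. 1999) with a hidden-path argument. Such arguments go back to Aldous (1983). For local search in few rounds, see Brânzei and Li (2022) and Brânzei et al. (2026).

**Theorem 5.** *Consider any auxiliary game of size $D$, and put $b=2+\lceil\log_2M\rceil$. There is a utility with a unique pure NE and gap at least $1/(7Db^2)$ for which the following holds from the empty history. With probability at least $3/4$, no drawn profile or reply profile in the first*
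$$T=\Big\lfloor\frac{M}{200D^2b^2}\Big\rfloor$$
*iterations of MCFP projects to that equilibrium.*

*Proof of Theorem 5.* Implement each player's draw in iteration $k\ge2$ by selecting an earlier iteration uniformly and copying that player's reply. Draw an arc from $k$ to each selected iteration. This random graph does not depend on $u$.

There are at most $D$ players. With $d=6Db$, the expected number of paths with $d$ arcs is at most
$$\frac T{d!}\Big(\sum_{k=2}^T\frac D{k-1}\Big)^d\le M\Big(\frac{eDb}d\Big)^d\le\frac18 .$$

Fix a graph with no such path. The iterations can then be executed in $d$ parallel rounds, with the utility calls of each round determined by the earlier rounds. Add one round that evaluates the projections of all reply profiles. In total there are at most $(D+2)T$ calls.

Fix $z_0\in\mathcal X$, and choose $z_1,\dots,z_{d+2}$ independently and uniformly. Pass from each $z_{i-1}$ to $z_i$ by replacing the $n$ coordinates in order. This gives a walk $w_0,\dots,w_H$ with $H=n(d+2)$.

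Give a profile on the walk the score equal to its last index in the walk. Give any other profile the negative of its Hamming distance from $z_0$. Let $u=(\text{score}+n)/(H+n)$, which has gap at least $1/(7Db^2)$.

A profile on the walk, other than $w_H$, is improved by the step following its last occurrence. A profile off the walk is improved by a step toward $z_0$. So $w_H$ is the only pure NE.

Define $u_i$ from the walk stopped at $z_i$, with the same normalization. It agrees with $u$ outside the tail $\{w_t:t>ni\}$. For $i\ge1$, each point of this tail is uniform and independent of $z_1,\dots,z_{i-1}$.

Consider a simulated run in which round $i$ is answered using $u_i$. The calls in round $i$ depend only on $z_1,\dots,z_{i-1}$ and the algorithm's own randomness. The probability that some round calls a point of its tail is therefore at most
$$(D+2)TH/M\le21D^2b^2T/M\le1/8 .$$
If this does not happen, the simulated run equals the true run. It then never evaluates $w_H$, which lies in every tail.

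The probability of visiting the equilibrium is thus at most $1/4$ on average over walks, and hence for at least one walk. ■

**Remark 1.** For auxiliary games of polynomial size, the hard utility in Theorem 5 has an inverse-polynomial gap. The iteration bound of Theorem 4 is therefore optimal among such games up to a polynomial factor. In the worst case, and up to that factor, MCFP can settle on a global optimum as quickly as it can visit any pure NE. ◁

## 7. Conclusion

The choice of auxiliary game determines what MCFP can accomplish. For utilities with a known gap, a penalized game of polynomial size makes MCFP converge to an optimal pure NE from every history. Its iteration count from the empty history is optimal up to a polynomial factor. Classical FP needs exponential size for the same convergence guarantee. Without penalties, no number of players with small action sets gives that guarantee to MCFP.

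Three questions remain. First, Theorem 1 uses a utility with many ties, so penalty-free games may be more powerful when all utility values are distinct. Second, we have compared one sample with exact expectations, and we do not know the size required when the number of samples grows with time. Third, the exponents in the relay game were chosen to simplify the proof, and it would be useful to find a construction small enough to implement.
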